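# Near-Minimax Posterior Contraction in High-Dimensional Mixed Membership Models with Arbitrary Unknown Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed membership models describe each observation as a blend of a few latent features. For the model built from convex combinations of dependent Gaussian features, Marco et al. (2022) proved weak posterior consistency in fixed dimension, given the allocations. Here the allocations are unknown and follow no probability model, and the dimension $P$ may grow with the sample size $N$. The priors on the features are retained, and the Dirichlet law of the allocations becomes the base measure of a Dirichlet process. Weak consistency for the marginal law of the data is obtained at every parameter value, with a rate. Under explicit non-degeneracy conditions, the mean and covariance structures are recovered up to the unavoidable rescaling of the simplex. For bounded signal and a bounded number of eigencomponents, the rate is $\sqrt{P/N}$ up to logarithms, which is minimax even when the allocations are known. With the original Dirichlet prior, consistency can fail.

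## 1 Introduction

Mixed membership models extend cluster analysis by letting an observation belong in part to each of several latent features. The membership proportions, or *allocations*, are not observed, and every new observation brings a new allocation vector. Learning the features is therefore a problem with incidental parameters. This manuscript asks how accurately a posterior distribution can recover the features of high-dimensional continuous data when nothing is assumed about how the allocations were generated.

We study the model of Marco et al. (2022), in which an observation is a convex combination of dependent Gaussian vectors. Their Lemma 2.2 gives weak posterior consistency in fixed dimension when the allocations are known, and they leave the case of unknown allocations open. The theory for the functional version of the model is also conditional on the allocations (Marco et al., 2024). More recently, Dharmawan and Chin (2026) proved identifiability for scalar data with two independent features and Beta distributed allocations, and showed that this identification can be very weak.

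More is known for neighboring models. Rates for admixture models with repeated observations on each unit were obtained by Nguyen (2015), Do et al. (2025), and Nguyen and Ho (2026). Yurochkin et al. (2019) estimate a latent simplex with Dirichlet weights, and Qing (2026) estimates memberships using pure individuals and separated centers. Chakraborty and Nguyen (2026) prove semiparametric identifiability for mixtures of noisy low-dimensional measures, with posterior rates for a parametric subclass in fixed dimension. These results do not recover a covariance that varies quadratically with the allocation.

This manuscript makes three contributions: (i) weak consistency is proved for every unknown sequence of allocations, (ii) a dimension-free inverse bound turns this into a near-minimax rate for the mean and covariance structures, and (iii) the conclusion is shown to be false unless the allocation prior is changed. Section 2 gives the model and the main results. Section 3 examines their sharpness, and Section 4 discusses methods and limitations. Proofs are in the Supplementary Material.

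## 2 Mixed Membership Models with Unknown Allocations

Fix the number of features $K\ge2$. Let $\Delta$ be the standard simplex in $\mathbb R^K$, with vertices $e_k$, and let $H=\{z:\mathbf 1'z=1\}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and set
$$d=K-1,\qquad J=K(K+1)/2-1,\qquad R=4J(J+K).$$

### 2.1 Sampling Model and Prior Distributions

The parameter $\theta$ consists of means $\nu_k\in\mathbb R^P$, matrices $\Phi_k=[\phi_{k1},\dots,\phi_{kM}]\in\mathbb R^{P\times M}$, and a noise variance $\sigma^2>0$. The covariances and cross-covariances of the features are $\Sigma_{kl}=\Phi_k\Phi_l'$. For $z\in H$, let
$$\mu_\theta(z)=\sum_kz_k\nu_k,\qquad \Phi_\theta(z)=\sum_kz_k\Phi_k,\qquad S_\theta(z)=\Phi_\theta(z)\Phi_\theta(z)'+\sigma^2I_P .$$
A subscript $0$ marks true values. The observations are independent, with
$$y_i\sim\mathcal N\big(\mu_0(\mathbf z_i),S_0(\mathbf z_i)\big),\qquad i=1,\dots,N,$$
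where $\mathbf z_1,\dots,\mathbf z_N\in\Delta$ are **nonrandom and unknown**. The quantities $P$, $M$, $\theta_0$ and the allocations may all depend on $N$.

The prior on $\theta$ is that of Marco et al. (2022). The entries of $\Phi_k$ follow the multiplicative gamma process of Bhattacharya and Dunson (2011):
$$\phi_{kpm}\sim\mathcal N\Big(0,\ \gamma_{kpm}^{-1}\prod_{j\le m}\delta_{jk}^{-1}\Big),\quad \gamma_{kpm}\sim\Gamma(\tfrac{\nu_\gamma}2,\tfrac{\nu_\gamma}2),\quad \delta_{1k}\sim\Gamma(a_{1k},1),\quad\delta_{jk}\sim\Gamma(a_{2k},1)\ \ (j\ge2),$$
with gamma priors on $a_{1k}$ and $a_{2k}$. Also $\nu_k\sim\mathcal N(0,\tau_kI_P)$, with inverse gamma priors on $\tau_k$ and $\sigma^2$.

Marco et al. draw the allocations from $\mathrm{Dir}(\alpha_3\pi)$, with a Dirichlet prior on $\pi$ and an exponential prior on $\alpha_3$. Our only change is to insert a Dirichlet process (Ferguson, 1973) of total mass $a_0>0$:
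$$\mathbf z_i\mid G\overset{iid}\sim G,\qquad G\mid\alpha_3,\pi\sim\mathrm{DP}\big(a_0,\mathrm{Dir}(\alpha_3\pi)\big).$$
Treating incidental parameters as draws from an unknown law goes back to Kiefer and Wolfowitz (1956). Here it is part of the prior only.

Let $p_{\theta,G}$ be the density of $\int\mathcal N(\mu_\theta(z),S_\theta(z))\,dG(z)$. The posterior $\Pi_N$ is proportional to $\prod_ip_{\theta,G}(y_i)\,d\Pi(\theta,G)$. Let $G_N$ be the empirical law of the true allocations. Then $p_0=p_{\theta_0,G_N}$ is the average of the $N$ true densities.

### 2.2 The Rescaling Problem

A *rescaling* is an invertible $K\times K$ matrix $T$ with $\mathbf 1'T=\mathbf 1'$, or equivalently an affine bijection of $H$. Let $\theta^T$ have means $\mu_\theta(Te_k)$, matrices $\Phi_\theta(Te_k)$, and the same $\sigma^2$. As Marco et al. observe, $(\theta,z)$ and $(\theta^T,T^{-1}z)$ give the same distribution. For a signal scale $s\ge1$, we therefore use the losses
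$$\mathcal L(\theta,\theta_0)=\max_{z\in\Delta}\Big\{\frac{|\mu_\theta(z)-\mu_0(z)|}{s}+\frac{\|S_\theta(z)-S_0(z)\|}{s^2}\Big\},\qquad \mathcal D(\theta,\theta_0)=\inf_T\mathcal L(\theta^T,\theta_0).$$
The loss $\mathcal L$ controls every $\nu_k$ and every $\frac12(\Sigma_{kl}+\Sigma_{lk})+\sigma^2I_P$. The likelihood depends on $\theta$ only through these quantities, even when the allocations are known.

### 2.3 Identifiability and Posterior Contraction

Fix $\kappa\in(0,1]$. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$, $\kappa$ and the fixed hyperparameters.

**Assumption 1.** $\sum_k\big(|\nu_{0k}|^2+\|\Phi_{0k}\|_F^2\big)\le s^2/\kappa^2$ and $\kappa\le\sigma_0\le1/\kappa$.

For a fixed parameter we may take $s=1$, and the assumption then says only that $\sigma_0>0$. Writing $p(A)=\int_Ap$, define
$$\rho(p,q)=\sup_{A\text{ a half-space}}\big|\sqrt{p(A)}-\sqrt{q(A)}\big|,\qquad \epsilon_N^2=\frac{PM\log N+s^{K-1}(\log N)^K}{N}.$$

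**Theorem 2.1.** *Suppose Assumption 1 holds, $N\ge C$ and $\epsilon_N\le1$. For all $\mathbf z_1,\dots,\mathbf z_N\in\Delta$,*
$$\mathbb E_0\,\Pi_N\big(\rho(p_{\theta,G},p_0)>C\epsilon_N\big)\le4N^{-2}.$$

The bound is summable in $N$. For fixed $\theta_0$, the Cramér–Wold theorem thus gives almost sure weak consistency for the marginal law, with no condition on the allocations. Recovery of the parameters uses two further assumptions.

**Assumption 2.** $N^{-1}\sum_iq(\mathbf z_i)^2\ge\kappa^2\max_\Delta q^2$ for every polynomial $q$ of degree at most two on $H$.

**Assumption 3.** One of the following holds.

(a) *Low rank.* We have $P\ge K(M+1)$. For some unknown $M_0$ with $1\le M_0\le M$, the vectors $\phi_{0km}$ vanish for $m>M_0$. The matrix with columns $\nu_{0k}-\nu_{0K}$ $(k<K)$ and $\phi_{0km}$ $(k\le K,\ m\le M_0)$ has smallest singular value at least $\kappa s$.

(b) *High rank.* The matrix with columns $\nu_{0k}-\nu_{0K}$ $(k<K)$ has smallest singular value at least $\kappa s$. For every symmetric $K\times K$ matrix $b$ with $\sum b_{kl}=0$, the $R$-th singular value of $\sum b_{kl}\Sigma_{0,kl}$ is at least $\kappa s^2\|b\|_F$.

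Assumption 2 holds for some $\kappa$ and all large $N$ whenever $G_N$ converges to a law not carried by a quadric. For $K=2$, three support points suffice. Some such condition is needed even with known allocations: if all observations are pure, the cross-covariances do not enter the likelihood.

Assumption 3(a) holds, for some $\kappa$, at almost every $\theta_0$ as soon as $P\ge K(M+1)$. Both case studies of Marco et al. satisfy this inequality. If $P\ge KR$, then **for every $M$, including $M=KP$, almost every $\theta_0$ satisfies Assumption 3** for some $\kappa$ (Section S.3).

**Lemma 2.2.** *Suppose Assumptions 1–3 hold. Let $\theta$ be any parameter and $G$ any law on $\Delta$ with $\rho(p_{\theta,G},p_0)\le\epsilon\le c$. There is a rescaling $T$ such that:*

1. *$\mathcal L(\theta^T,\theta_0)\le C\epsilon$;*
2. *under Assumption 3(a), the cross-covariances $\Sigma^T_{kl}$ of $\theta^T$ satisfy $\max_{k,l}\|\Sigma^T_{kl}-\Sigma_{0,kl}\|+|\sigma^2-\sigma_0^2|\le Cs^2\epsilon$;*
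3. *the Prokhorov distance between $G_N$ and the law of $T^{-1}z$, $z\sim G$, tends to zero uniformly as $\epsilon\to0$.*

The lemma places no bound on $\theta$, and its constants do not depend on $P$ or $M$. Combining it with Theorem 2.1 gives the main result.

**Theorem 2.3.** *Suppose Assumptions 1–3 hold, $N\ge C$ and $\epsilon_N\le c$. Then*
$$\mathbb E_0\,\Pi_N\big(\mathcal D(\theta,\theta_0)>C\epsilon_N\big)\le4N^{-2}.$$
*Under Assumption 3(a), the same holds with $s^{-2}\big(\max_{k,l}\|\Sigma_{kl}-\Sigma_{0,kl}\|+|\sigma^2-\sigma_0^2|\big)$ added to $\mathcal L$.*

In fixed dimension the rate is $N^{-1/2}(\log N)^{K/2}$. Fitting a bounded number of superfluous eigencomponents does not slow it.

The rescaling can be removed when some observations are nearly pure. We use a trimmed version of the volume criteria of Chen et al. (2023) and Marco et al. (2022). Fix $\eta\in(0,1/(2K)]$. For each posterior draw, choose a simplex in $H$ of $G$-mass at least $1-\eta$ whose volume is within a factor $1+1/N$ of the infimum. Let $\hat T$ have its vertices as columns, with $\hat T=I$ if no nondegenerate choice exists.

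**Corollary 2.4.** *Suppose Assumptions 1–3 hold and $\epsilon_N\to0$. For each $\delta>0$ there is $\delta'>0$ with the following property. If every vertex of $\Delta$ has at least $2\eta N$ allocations within distance $\delta'$, then for all large $N$,*
$$\mathbb E_0\,\Pi_N\Big(\min_{\text{orderings of the columns of }\hat T}\mathcal L(\theta^{\hat T},\theta_0)>\delta\Big)\le4N^{-2}.$$

## 3 Sharpness of the Results

### 3.1 A Lower Bound with Known Allocations

**Proposition 3.1.** *Suppose Assumptions 1–3 hold with $s=1$, and $P\le N$. There is a finite set $\Theta$ of parameters satisfying them with $\kappa/2$ in place of $\kappa$ such that every estimator $\hat\theta$, even one that knows the allocations, has*
$$\max_{\theta\in\Theta}\ \Pr\nolimits_\theta\big(\mathcal D(\hat\theta,\theta)\ge c\sqrt{P/N}\big)\ge1/4.$$

For $s=1$ and bounded $M$, not knowing the allocations therefore costs at most a logarithmic factor. That factor is $\sqrt{\log N}$ once $P\ge(\log N)^{K-1}$.

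### 3.2 Inconsistency under the Dirichlet Allocation Prior

**Proposition 3.2.** *Let $K=2$, $M=1$ and $P=4$, and use the prior of Marco et al. (2022) without change. There are a fixed $\theta_0$, a sequence $\mathbf z_1,\mathbf z_2,\dots$, and $\kappa,\delta>0$ such that Assumptions 1–3 hold with $s=1$ for all large $N$, yet*
$$\Pi_N\big(\mathcal D(\theta,\theta_0)<\delta\big)\to0\quad\text{almost surely.}$$

Thus the assumption of known allocations cannot simply be deleted while the original prior is kept.

## 4 Discussion

The features of a Gaussian mixed membership model can be learned at nearly the known-allocation rate without a correct model for the allocations. The identifying information lies in how the covariance changes with the allocation. In the low-rank case, this forces the noiseless data to satisfy quadratic equations. In the high-rank case, it provides many directions in which the data form a pure scale mixture.

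Several ingredients are borrowed. The average density is the usual target in compound decision theory (Datta, 1991; Zhang, 2009), and Ignatiadis and Kankanala (2026) prove contraction to it for Dirichlet process Gaussian location mixtures. Our use of the arithmetic–geometric mean inequality comes from that literature. Discretization by moment matching follows Ghosal and van der Vaart (2001). The half-space deviation bound adapts Vapnik's relative inequality (Anthony and Shawe-Taylor, 1993). Directional moments were used for high-dimensional mixtures by Doss et al. (2023), vanishing polynomials for subspace clustering by Vidal et al. (2005), and projected higher moments for finite Gaussian mixtures by Ge et al. (2015). The main new step is Lemma 2.2.

Some limitations remain. The number of features is taken as known, and the threshold $R$ has not been optimized. We do not claim that the rate is optimal when $s$ or $M$ grows. Parameters outside Assumption 3, such as a low-rank truth fitted with $K(M+1)>P$, are covered only by Theorem 2.1.

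## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* 47.

Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika* 98.

Chakraborty, S. and Nguyen, X. (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.

Chen, Y., He, S., Yang, Y. and Liang, F. (2023). Learning topic models: identifiability and finite-sample analysis. *J. Amer. Statist. Assoc.* 118.

Datta, S. (1991). On the consistency of posterior mixtures and its applications. *Ann. Statist.* 19.

Dharmawan, S. H. and Chin, P. (2026). When is membership graded? Identifiability and resolution limits of a graded Gaussian mixture model. arXiv:2611.21863.

Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

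Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.

Ge, R., Huang, Q. and Kakade, S. M. (2015). Learning mixtures of Gaussians in high dimensions. arXiv:1503.00424.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

Marco, N., Şentürk, D., Jeste, S., DiStefano, C., Dickinson, A. and Telesca, D. (2022). Flexible regularized estimation in high-dimensional mixed membership models. arXiv:2212.06906.

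Marco, N., Şentürk, D., Jeste, S., DiStefano, C., Dickinson, A. and Telesca, D. (2024). Functional mixed membership models. *J. Comput. Graph. Statist.* 33.

Nguyen, V. and Ho, N. (2026). The geometry of latent recovery in Gaussian admixture models. arXiv:2612.03267.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli* 21.

Qing, H. (2026). Mixed membership sub-Gaussian models. arXiv:2604.22633.

Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27.

Yurochkin, M., Guha, A., Sun, Y. and Nguyen, X. (2019). Dirichlet simplex nest and geometric inference. arXiv:1905.11009.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* 19.

# Supplementary Material: Proofs

Auxiliary symbols are local to each proof.

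## S.1 Proof of Theorem 2.1

Write $\Lambda(p)=\prod_ip(y_i)/p_0(y_i)$. The first lemma bounds the numerator of the posterior and needs no condition on the tails of the prior.

**Lemma S.1.** *Let $y_1,\dots,y_N$ be independent, with positive densities $f_i$ whose average is $p_0$. Let $Nt^2\ge8$. There is an event $E$ with $\Pr(E^c)\le4(2N+1)^{P+1}e^{-Nt^2/8}$ such that $\mathbb E[1_E\Lambda(p)]\le e^{-Nt^2}$ for every positive density $p$ with $\rho(p,p_0)>2t$.*

*Proof.* Let $\mathbb P_N$ be the empirical measure and $E=\{\rho(\mathbb P_N,p_0)\le t\}$. Let $\mathbb P_N^*$ be the empirical measure of an independent copy $(y_i^*)$. For fixed $A$,
$$\mathbb E\big(\sqrt{\mathbb P^*_N(A)}-\sqrt{p_0(A)}\big)^2\le\operatorname{Var}\big(\mathbb P^*_N(A)\big)/p_0(A)\le1/N.$$
Markov's inequality then gives $\Pr(E^c)\le2\Pr(\rho(\mathbb P_N,\mathbb P_N^*)>t/2)$. With $u_i=1_A(y_i)-1_A(y_i^*)$ and $0/0=0$,
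$$\big|\sqrt{\mathbb P_N(A)}-\sqrt{\mathbb P_N^*(A)}\big|\le\Big|\sum u_i\Big|\Big/\Big(N\sum u_i^2\Big)^{1/2}.$$
Swapping $y_i$ and $y_i^*$ at random preserves the joint law and gives the $u_i$ independent signs. By Hoeffding's inequality, the right side exceeds $t/2$ with conditional probability at most $2e^{-Nt^2/8}$. Half-spaces cut at most $(2N+1)^{P+1}$ subsets from $2N$ points. This bounds $\Pr(E^c)$.

Given $p$, choose $A$ with $|\sqrt a-\sqrt{p_0(A)}|>2t$, where $a=p(A)$. Let $\sqrt b$ lie between $\sqrt a$ and $\sqrt{p_0(A)}$, at distance $t$ from $\sqrt a$, and put $\lambda=\log\sqrt{b/a}$. On $E$, the difference $\mathbb P_N(A)-b$ has the sign of $\lambda$. By independence and the arithmetic–geometric mean inequality,
$$\mathbb E[1_E\Lambda(p)]\le e^{-N\lambda b}\prod_i\int f_i\,e^{\lambda1_A}\frac p{p_0}\le e^{-N\lambda b}\big(1+a(e^\lambda-1)\big)^N.$$
Since $-\lambda b\le\sqrt{ab}-b$ and $a(e^\lambda-1)=\sqrt{ab}-a$, this is at most $e^{-N(\sqrt a-\sqrt b)^2}=e^{-Nt^2}$. ∎

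**Lemma S.2.** *Under the conditions of Theorem 2.1, the set $\mathcal B=\{\|p_{\theta,G}-p_0\|_1\le N^{-4}\}$ has $\Pi(\mathcal B)\ge e^{-CN\epsilon_N^2}$.*

*Proof.* Since $\epsilon_N\le1$, we have $PM\le N$ and $s\le N$.

*Discretization.* Let $\varphi$ be the $\mathcal N(0,\sigma_0^2I_P)$ density and $\chi\sim\mathcal N(0,I_M)$. The true density at allocation $z$ is
$$f_z(y)=\mathbb E\,\varphi\big(y-\mu_0(z)-\Phi_0(z)\chi\big).$$
Parametrize $z$ by its first $d$ coordinates, and let these be complex with imaginary parts at most $r$ in absolute value. For real vectors $u$ and $v$, $|\varphi(y-u-iv)|=\varphi(y-u)e^{|v|^2/(2\sigma_0^2)}$. Hence
$$\|f_z\|_1\le\mathbb E\exp\{Cr^2(s^2+\chi'B\chi)\},\qquad B=\sum_k\Phi_{0k}'\Phi_{0k},\qquad\operatorname{tr}B\le Cs^2 .$$
We have $\mathbb Ee^{t\chi'B\chi}\le e^{2t\operatorname{tr}B}$ when $0\le t\operatorname{tr}B\le1/4$. So for $r=c/s$ the map $z\mapsto f_z(y)$ is holomorphic, by dominated convergence, and $\|f_z\|_1\le2$. By Cauchy's formula, each Taylor coefficient of order $j$ at a real point has $L^1$ norm at most $2r^{-j}$.

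Partition $\Delta$ into at most $Cs^d$ pieces, each inside a cube of half-width $r/(2d)$. On each piece, the Taylor remainder after degree $D$ has $L^1$ norm at most $2\sum_{j>D}d^j(2d)^{-j}=2^{1-D}$. By Carathéodory's theorem, the restriction of $G_N$ to a piece can be replaced by a positive measure on at most $(D+1)^d$ points of that piece, with the same mass and the same moments up to degree $D$. Taking $D=\lceil C\log N\rceil$ gives a law $G^*$ with at most $Cs^d(\log N)^d\le CN$ atoms and $\|p_{\theta_0,G^*}-p_0\|_1\le N^{-5}$.

*Prior mass for $G$.* Put $h=N^{-7}$. Partition $\Delta$ into cells of diameter at most $h$ and volume at least $ch^d$. Let $U_1,\dots,U_n$ be the cells charged by $G^*$, let $U_0$ be the union of the others, and put $w_j=G^*(U_j)$.

With prior probability at least $c$, all $\alpha_3\pi_k$ lie in $[1/2,1]$. The base density is then bounded below. So $G(U_j)=g_j/\sum_lg_l$ for independent $g_j\sim\Gamma(b_j,1)$ with $N^{-C}\le b_j\le a_0$. Each $g_j$ has density at least $N^{-C}$ on $[h,2]$. With probability at least $N^{-C(n+1)}$, therefore, $g_j\in[w_j+h,w_j+2h]$ for all $j$. In that case $\sum_j|G(U_j)-w_j|\le4(n+1)h$.

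*Prior mass for $\theta$.* Require
$$a_{1k},a_{2k}\in[1,2],\quad\delta_{jk}\in[1,1+1/M],\quad\gamma_{kpm}\in[s^{-2},2s^{-2}],\quad\tau_k\in[s^2,2s^2].$$
This event has probability at least $N^{-CPM}$. On it, the entries of the $\nu_k$ and $\Phi_k$ are independent centered normals with variances in $[s^2/(2e),2s^2]$. Their true values are at most $Cs$ in absolute value. So with probability at least $N^{-CPM}$, all these entries and $\sigma^2$ are within $h$ of the truth.

*Combination.* We have $\|\varphi(\cdot-u)-\varphi(\cdot-v)\|_1\le|u-v|/\sigma_0$. By Pinsker's inequality, changing the noise variance by at most $h$ costs at most $C\sqrt P\,h$ in $L^1$. On the two independent events above,
$$\|p_{\theta,G}-p_{\theta_0,G^*}\|_1\le C(\sqrt{PM}+s+n)h\le CN^{-6}.$$
Their intersection thus lies in $\mathcal B$, and it has probability at least $e^{-CN\epsilon_N^2}$. ∎

We now prove the theorem. For $p\in\mathcal B$,
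$$\sum_i\Pr\big(p(y_i)<(1-N^{-1})p_0(y_i)\big)=N\,p_0\big(\{p<(1-N^{-1})p_0\}\big)\le N^2\|p-p_0\|_1\le N^{-2}.$$
So $\Pr(\Lambda(p)<1/4)\le N^{-2}$. By Fubini's theorem and Markov's inequality, $\int\Lambda\,d\Pi\ge\Pi(\mathcal B)/8$ with probability at least $1-2N^{-2}$. The two lemmas give
$$\mathbb E_0\Pi_N(\rho>2t)\le2N^{-2}+4(2N+1)^{P+1}e^{-Nt^2/8}+8e^{CN\epsilon_N^2-Nt^2}.$$
Take $t$ to be a large constant multiple of $\epsilon_N$. ∎

## S.2 Proof of Lemma 2.2

Dividing the data by $s$ leaves $\rho$ unchanged, and this proof does not use the lower bound on $\sigma_0$. We may therefore take $s=1$. We use the following conventions.

- Two random vectors *match* if, for every $n$, their $n$-th moments along unit vectors are bounded by $C_n$ and differ by at most $C_n\epsilon$. By polarization, the same then holds for mixed moments and mixed cumulants.
- A finite family of random variables is *well conditioned* if its Gram matrix has eigenvalues in $[c,C]$.
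- A random variable is $O(\delta)$ if its $L^2$ norm $\|\cdot\|_2$ is at most $C\delta$. The symbol $o(1)$ is uniform as $\epsilon\to0$.

Let $\xi:H\to\mathbb R^d$ be an affine bijection with mean zero and identity covariance under $G_N$. Then $z=\bar z+D\xi(z)$ with $\|D\|\le1$. Assumption 2 gives $|\xi_j|\le1/\kappa$ on $\Delta$, so $[\bar z,D]$ has a bounded inverse.

Any polynomial $q$ of degree at most two on $H$ can be written as
$$q(z)=z'Bz,\qquad\|B\|_F\le C\max_\Delta|q|\le C\|q\|_{L^2(G_N)}.\tag{1}$$
Substituting $z=\bar z+D\xi$ shows that the monomials of degree at most two in $\xi$ are well conditioned.

### Step 1: Truncation and moments

We construct $\tilde G$, within $C\epsilon^2$ of $G$ in total variation, such that $\tilde Y\sim p_{\theta,\tilde G}$ matches $Y\sim p_0$.

For a unit vector $u$ and $t\ge0$, let $A=\{y:u'y\ge t\}$. Then $p_0(A)\le Ce^{-ct^2}$, and hence $p_{\theta,G}(A)\le2\epsilon^2+Ce^{-ct^2}$.

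Suppose a norm on an $n$-dimensional space is the maximum of $|\lambda(\cdot)|$ over a compact set of linear functionals. Choose $\lambda_1,\dots,\lambda_n$ in that set with maximal absolute determinant. By Cramer's rule, every other functional in the set is a combination of these with coefficients in $[-1,1]$. The norm is therefore at most $\sum_j|\lambda_j(\cdot)|$.

Apply this to the span of the $\mu_\theta(z)$ and to the span of the $S_\theta(z)$, which have dimensions at most $K$ and $J+1$. We obtain at most $K+J+1$ unit vectors $u_j$ such that, for all $z$,
$$b(z):=|\mu_\theta(z)|+\|S_\theta(z)\|^{1/2}\le C\max_j\big\{|u_j'\mu_\theta(z)|+(u_j'S_\theta(z)u_j)^{1/2}\big\}.$$
A $\mathcal N(m,v)$ variable exceeds $|m|+\sqrt v$ in absolute value with probability at least $0.15$. Thus $G(b\ge t)\le C(\epsilon^2+e^{-c_1t^2})$ for a constant $c_1$.

Define $t_\epsilon$ by $e^{-c_1t_\epsilon^2}=\epsilon^2$, and let $\tilde G=G(\cdot\mid b\le t_\epsilon)$. This changes $G$ by at most $C\epsilon^2$, and $\tilde G(b\ge t)\le Ce^{-c_1t^2}$ for all $t$. Hence $p_{\theta,\tilde G}(A)\le Ce^{-ct^2}$ as well. Using $\min(x,y)\le\sqrt{xy}$,
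$$|p_{\theta,\tilde G}(A)-p_0(A)|\le\min\big\{2\epsilon\sqrt{p_0(A)}+C\epsilon^2,\ Ce^{-ct^2}\big\}\le C\epsilon\,e^{-ct^2/2}.$$
Integrating against $nt^{n-1}$, for both $u$ and $-u$, shows that $\tilde Y$ and $Y$ match.

From now on, $z\sim G_N$ in quantities built from $\theta_0$, and $z\sim\tilde G$ in quantities built from $\theta$.

### Step 2: The low-rank case

**Removing the noise.** Delete the zero columns of the $\Phi_{0k}$. Assumptions 1 and 3(a) give $M_0\le C$. Let
$$x=\mu_0(z)+\Phi_0(z)\chi_0,\qquad\tilde x=\mu_\theta(z)+\Phi_\theta(z)\chi,$$
where $\chi_0\in\mathbb R^{M_0}$ and $\chi\in\mathbb R^M$ are standard normal and independent of $z$. Each of $x$ and $\tilde x$ lies in an affine subspace of dimension at most $K(M+1)-1<P$. So $\sigma_0^2$ and $\sigma^2$ are the smallest eigenvalues of $\operatorname{Cov}Y$ and $\operatorname{Cov}\tilde Y$, and $|\sigma^2-\sigma_0^2|\le C\epsilon$. The noise affects only second cumulants, so $\tilde x$ matches $x$.

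Write $x=F(\xi,\chi_0,\xi\chi_0')$, where $F$ is affine on $\mathbb R^d\times\mathbb R^{M_0}\times\mathbb R^{d\times M_0}$. By Assumptions 1 and 3(a) and the bounds on $[\bar z,D]$, the linear part of $F$ has singular values in $[c,C]$. Let $F^+$ be its least-squares left inverse, and put
$$(\alpha,\beta,\gamma)=F^+(\tilde x),\qquad e=\gamma-\alpha\beta',\qquad r=\tilde x-F(\alpha,\beta,\gamma).$$
The entries of $(\alpha,\beta,\gamma)$ are affine in $z$ and affine in $\chi$ separately, and this vector matches $(\xi,\chi_0,\xi\chi_0')$. The analogues of $e$ and $r$ for $x$ vanish. So for every unit vector $u$ and every monomial $p$ of degree at most two,
$$e=O(\sqrt\epsilon),\quad u'r=O(\sqrt\epsilon),\quad\mathbb E[e\,p(\alpha,\beta,\gamma)]=O(\epsilon),\quad\mathbb E[u'r\,p(\alpha,\beta,\gamma)]=O(\epsilon).\tag{2}$$

**Finding the rescaling.** Write $\alpha=a+\eta_\alpha$, where $a=a(z)$ is affine and $\eta_\alpha=B(z)\chi$. A $\mathcal N(m,v)$ variable has $2n$-th moment at least $(2n-1)!!\,v^n$. Conditioning on $z$ and using Jensen's inequality,
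$$(2n-1)!!\,\|\eta_{\alpha,j}\|_2^{2n}\le\mathbb E\alpha_j^{2n}\le\kappa^{-2n}+C_n\epsilon .$$
Letting $\epsilon\to0$ and then $n\to\infty$ shows that $\|\eta_\alpha\|_2=o(1)$.

All moments of $\alpha$ and of $a=\mathbb E[\alpha\mid z]$ are bounded. So each moment of $a$ is within $o(1)$ of the corresponding moment of $\xi$. For small $\epsilon$, it follows that $a:H\to\mathbb R^d$ is a bijection and that its monomials of degree at most two are well conditioned. Define $T$ by $a(Tz)=\xi(z)$.

We now regard all variables as polynomials in $(a,\chi)$. If $f=\sum_{|\iota|\le2}a^\iota f_\iota(\chi)$ with $\deg f_\iota\le2$, then
$$c\sum_\iota\|f_\iota\|_2\le\|f\|_2\le\|f\|_4\le C\sum_\iota\|f_\iota\|_2.\tag{3}$$
This follows from independence, the conditioning of the monomials, and the Gaussian hypercontractive bound $\|f_\iota\|_4\le3\|f_\iota\|_2$, which holds in every dimension. By (3), extracting the part of a given degree in $a$ is a bounded operation.

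**A first approximation.** Let the superscript $(1)$ denote the part of degree one in $a$. The part of $e_{jm}$ of degree two in $a$ is $-(a_j+\eta_{\alpha,j}^{(1)})\beta_m^{(1)}$. By (2) and (3),
$$c\|\beta_m^{(1)}\|_2\le\|a_j\beta_m^{(1)}\|_2\le C\sqrt\epsilon+o(1)\,\|\beta_m^{(1)}\|_2 .$$
Thus $\beta=b_0+U\chi+\beta^{(1)}$ with $\beta^{(1)}=O(\sqrt\epsilon)$. Since $\beta$ matches $\chi_0$, we get $b_0=O(\sqrt\epsilon)$ and $UU'=I+O(\sqrt\epsilon)$. The vector $\zeta=(UU')^{-1/2}U\chi$ is standard normal, and $\eta_\beta:=\beta-\zeta=O(\sqrt\epsilon)$.

Consequently $\gamma-a\zeta'-\eta_\alpha\zeta'=O(\sqrt\epsilon)$. For fixed $a$, project onto the Hermite polynomials of degree two in $\chi$. This removes $\gamma-a\zeta'$. It sends $(v'\chi)\zeta_m$ to its centered version, whose variance is at least $|v|^2$. Hence $\eta_\alpha=O(\sqrt\epsilon)$, and then $\eta_\gamma:=\gamma-a\zeta'=O(\sqrt\epsilon)$. We have shown that
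$$(\alpha,\beta,\gamma)=w+(\eta_\alpha,\eta_\beta,\eta_\gamma)=w+O(\sqrt\epsilon),\qquad w=(a,\zeta,a\zeta').$$

**From $\sqrt\epsilon$ to $\epsilon$.** By (3), $p(\alpha,\beta,\gamma)-p(w)=O(\sqrt\epsilon)$. So (2) and the Cauchy–Schwarz inequality give
$$\mathbb E[e\,p(w)]=O(\epsilon),\qquad\mathbb E[u'r\,p(w)]=O(\epsilon).\tag{4}$$
Also $e=\eta_\gamma-a\eta_\beta'-\eta_\alpha\zeta'+O(\epsilon)$, because $\eta_\alpha\eta_\beta'=O(\epsilon)$.

Let a bar denote conditional expectation given $(a,\zeta)$. The variables $p(w)$ include all monomials of degree at most two in $a$ and at most two in $\zeta$. These form a well-conditioned family of bounded size. Their span contains $u'\bar r$ and the entries of $\bar\eta_\gamma-a\bar\eta_\beta'-\bar\eta_\alpha\zeta'$. Therefore (4) gives
$$\bar\eta_\gamma-a\bar\eta_\beta'-\bar\eta_\alpha\zeta'=O(\epsilon),\qquad u'\bar r=O(\epsilon).\tag{5}$$
The Hermite projection applied to (5) yields $\bar\eta_\alpha=O(\epsilon)$. The part of degree two in $a$ then yields $\bar\eta_\beta^{(1)}=O(\epsilon)$. Hence
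$$\bar\beta=b_0+(UU')^{1/2}\zeta+O(\epsilon).$$
The difference $\beta-\bar\beta$ is $O(\sqrt\epsilon)$, has mean zero, and is uncorrelated with $\bar\beta$. So $\bar\beta$ has mean $O(\epsilon)$ and covariance $I+O(\epsilon)$. This gives $b_0=O(\epsilon)$ and $UU'=I+O(\epsilon)$. Thus $\bar\eta_\beta=O(\epsilon)$, and (5) gives $\bar\eta_\gamma=O(\epsilon)$.

**Conclusion.** Rotate $\chi$ into $(\zeta,\omega)$ and split $\Phi_\theta=[\Phi^\zeta,\Phi^\omega]$ accordingly. This leaves every $\Sigma_{kl}$ unchanged. Since $\tilde x=F(\alpha,\beta,\gamma)+r$, uniformly over unit vectors $u$,
$$u'\big(\mu_\theta(z)+\Phi^\zeta(z)\zeta-F(w)\big)=O(\epsilon),\qquad u'\Phi^\omega(z)\omega=O(\sqrt\epsilon).$$
Here $F(w)=\mu_0(T^{-1}z)+\Phi_0(T^{-1}z)\zeta$. Use (3) to compare coefficients in $a$, and evaluate at the bounded points $a=\xi(e_k)$. We obtain
$$|\mu_\theta(Te_k)-\nu_{0k}|+\|\Phi^\zeta(Te_k)-\Phi_{0k}\|+\|\Phi^\omega(Te_k)\|^2\le C\epsilon .$$
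This proves parts 1 and 2 under Assumption 3(a).

### Step 3: The high-rank case

For $v\in\mathbb R^P$, put
$$X(v)=v'\big(\mu_0(z)-\mathbb E\mu_0\big),\qquad V(v)=\tfrac12v'\big(S_0(z)-\mathbb ES_0\big)v .$$
Define $\tilde X$ and $\tilde V$ in the same way from $(\theta,\tilde G)$. Then
$$\log\mathbb Ee^{v'Y}=v'\mathbb E\mu_0+\tfrac12v'(\mathbb ES_0)v+\log\mathbb Ee^{X(v)+V(v)},\tag{6}$$
and likewise for $\tilde Y$. By Step 1, $\tilde X(v)$ and $\tilde V(v)$ have bounded moments for bounded $v$. Assumption 3(b) provides $v_1,\dots,v_d$ of norm at most $C$ with $X(v_j)=\xi_j$. Let $v_0$ be an arbitrary unit vector.

**Auxiliary directions.** Let $\mathcal S$ be the span of all the matrices $S_0(z)-\mathbb ES_0$ and $S_\theta(z)-\mathbb ES_\theta$. Its dimension is at most $2J$. We choose unit vectors $u_1,\dots,u_J$ in turn and write $W_j=V(u_j)$ and $\tilde W_j=\tilde V(u_j)$. The vector $u_j$ must be orthogonal to:

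- all $\nu_k-\nu_K$ and all $\nu_{0k}-\nu_{0K}$;
- all $Qv$ with $Q\in\mathcal S$ and $v\in\{v_0,\dots,v_d,u_1,\dots,u_{j-1}\}$.

These conditions define a subspace $E_j$ of codimension at most $2d+2J(K+J-1)<R/2$.

The polynomials of degree at most two with $G_N$-mean zero form a space of dimension $J$. Choose $q$ in it with $\|q\|_2=1$, orthogonal to $W_1,\dots,W_{j-1}$. Put $b=\mathbb E[q(z)zz']$. Then $\sum b_{kl}=0$, and (1) gives $1=\operatorname{tr}(Bb)\le C\|b\|_F$. So
$$Q=\mathbb E[q(z)S_0(z)]=\sum b_{kl}\Sigma_{0,kl}$$
has $R$-th singular value at least $c$. The compression of $Q$ to $E_j$ differs from $Q$ by a matrix of rank less than $R$, so it has norm at least $c$. We can therefore choose a unit vector $u_j\in E_j$ with $|\mathbb E[qW_j]|=|u_j'Qu_j|/2\ge c$.

Each $W_j$ is bounded and lies at distance at least $c$ from the span of its predecessors. The Gram determinant is thus bounded below, and $W=(W_1,\dots,W_J)$ is well conditioned.

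**Comparing coefficients.** Let $v\in\{v_0,\dots,v_d\}$ and $t=t_0v+\sum_jt_ju_j$. By construction,
$$X(t)+V(t)=t_0X(v)+t_0^2V(v)+\sum_jt_j^2W_j,$$
and the same holds with tildes. The Taylor coefficients of (6) in $(t_0,\dots,t_J)$ are multiples of mixed cumulants, so they agree for $Y$ and $\tilde Y$ up to $O(\epsilon)$. Those of total degree at least three come only from the last term of (6).

Setting $t_0=0$ shows that the centered vectors $W$ and $\tilde W$ match. The coefficients of $t_j^2t_0$ and $t_j^2t_0^2$ show that
$$\mathbb E[W_jX(v)]\qquad\text{and}\qquad\mathbb E\big[W_j\big(V(v)+\tfrac12X(v)^2\big)\big]\tag{7}$$
differ by $O(\epsilon)$ from their versions with tildes.

For small $\epsilon$, $\tilde W$ is well conditioned. Its entries are then a basis of the $J$-dimensional space of polynomials of degree at most two with $\tilde G$-mean zero. So we have exact identities
$$X(v)=g'W,\qquad V(v)=h'W,\qquad\tilde X(v)=\tilde g'\tilde W,\qquad\tilde V(v)=\tilde h'\tilde W .$$
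The first expression in (7) gives $\tilde g=g+O(\epsilon)$. Third moments of $W$ and $\tilde W$ then give $\mathbb E[\tilde W_j\tilde X(v)^2]=\mathbb E[W_jX(v)^2]+O(\epsilon)$. The second expression in (7) now gives $\tilde h=h+O(\epsilon)$.

**Conclusion.** Put $a=(\tilde X(v_1),\dots,\tilde X(v_d))$, which does not depend on $v_0$. We have shown that $(a,\tilde X(v_0),\tilde V(v_0))$ matches $(\xi,X(v_0),V(v_0))$. In particular, $a:H\to\mathbb R^d$ is an affine bijection. Define $T$ by $a(Tz)=\xi(z)$.

The variables $X(v_0)$ and $V(v_0)$ are polynomials of degree at most two in $\xi$. Their versions with tildes are such polynomials in $a$. The two sets of coefficients solve well-conditioned normal equations whose entries differ by $O(\epsilon)$, so the coefficients differ by $O(\epsilon)$.

Finally, $v_0'Y$ has mean $v_0'\mathbb E\mu_0$ and variance $v_0'(\mathbb ES_0)v_0+\mathbb EX(v_0)^2$, and similarly for $v_0'\tilde Y$. So the centering constants also differ by $O(\epsilon)$. Since $v_0$ was arbitrary and $\xi$ is bounded on $\Delta$, we obtain $\mathcal L(\theta^T,\theta_0)\le C\epsilon$.

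### Step 4: The allocation law

In both cases, each moment of $a=\xi(T^{-1}z)$ under $\tilde G$ is within $o(1)$ of the corresponding moment of $\xi$ under $G_N$. The laws of $\xi$ are supported in a fixed cube. Along any sequence of instances with $\epsilon\to0$, pass to a subsequence on which these laws converge. By the method of moments, the laws of $a$ have the same limit. Part 3 follows because $\xi^{-1}$ is $1$-Lipschitz and $\tilde G$ is within $C\epsilon^2$ of $G$ in total variation. ∎

## S.3 Proof that Assumption 3 is Generic

Let $P\ge KR$. If $M<R$, then $P\ge K(M+1)$, and (a) holds almost everywhere with $M_0=M$.

Let $M\ge R$. Consider the complex matrices $(\Phi_k)$ for which $\sum b_{kl}\Phi_k\Phi_l'$ has rank less than $R$ for some nonzero complex symmetric $b$. Projection along a projective space is Zariski closed, so these matrices form an algebraic set. To see that it is proper, take the first $R$ columns of the $\Phi_k$ to be $KR$ distinct coordinate vectors and the other columns to be zero. The sum is then $b\otimes I_R$ padded with zeros, which has rank at least $R$.

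The real points of this algebraic set therefore have Lebesgue measure zero. Outside it, compactness of $\{\|b\|_F=1\}$ gives a positive $\kappa$. The condition on the means also holds almost everywhere. ∎

## S.4 Proof of Corollary 2.4

By Theorem 2.1, it suffices to consider draws with $\rho(p_{\theta,G},p_0)\le C\epsilon_N$. Take $T$ from Lemma 2.2 and let $G'$ be the law of $T^{-1}z$, $z\sim G$. By part 3 of the lemma, a $(1+o(1))$-dilation of $\Delta$ has $G'$-mass $1-o(1)$ as $N\to\infty$. Each ball of radius $2\delta'$ about a vertex eventually has $G'$-mass greater than $\eta$.

Affine bijections preserve ratios of volumes. So the simplex $T^{-1}\hat T\Delta$ has volume at most $(1+o(1))\operatorname{vol}\Delta$ and meets all $K$ balls. As $\delta'\to0$ and $N\to\infty$, such simplices converge to $\Delta$ in Hausdorff distance. Indeed, they contain points converging to every $e_k$, and a further point at a fixed distance from $\Delta$ would add a fixed amount of volume.

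Each extreme point $e_k$ is then a limit of vertices. After ordering its columns, $U=T^{-1}\hat T$ is as close to $I$ as we wish. Now $\theta^{\hat T}=(\theta^T)^U$, and the polynomials $\mu_{\theta^T}/s$ and $S_{\theta^T}/s^2$ have bounded coefficients. The claim follows from $\mathcal L(\theta^T,\theta_0)\to0$. ∎

## S.5 Proof of Proposition 3.1

Let $E$ be the orthogonal complement of the vectors $\nu_{0k}-\nu_{0K}$. Its dimension is $n=P-d\ge P/K$. For $h\in E$, obtain $\theta_h$ by adding $h$ to every $\nu_{0k}$. Let $h$ range over a maximal $r/4$-separated subset of the ball of radius $r=c_0\sqrt{n/N}$ in $E$. This subset has at least $4^n$ points. For small $c_0$, all the $\theta_h$ satisfy the assumptions with $\kappa/2$.

The Kullback–Leibler divergence between any two of the corresponding sample laws is at most $2Nr^2/\kappa^2$. By Fano's inequality, every rule for selecting $h$ has maximal error probability at least
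$$1-\frac{2c_0^2n/\kappa^2+\log2}{n\log4}\ge\frac14 .$$

Suppose that $\mathcal L(\hat\theta^T,\theta_h)\le\delta$ and $\mathcal L(\hat\theta^U,\theta_g)\le\delta$. Put $z=T^{-1}Ue_1$. Then $\mu_{\hat\theta}(Tz)=\mu_{\hat\theta}(Ue_1)$, so
$$|\mu_0(z)-\mu_0(e_1)+h-g|\le\delta\,(2+\|z-e_1\|_1).$$
The vector $\mu_0(z)-\mu_0(e_1)$ is orthogonal to $h-g$ and has norm at least $c_1\|z-e_1\|_1$. If $\delta\le c_1/2$, it follows that $\|z-e_1\|_1\le2$ and $|h-g|\le4\delta$. For small $c_0$, at most one $h$ can therefore satisfy $\mathcal D(\hat\theta,\theta_h)<r/20$. Applying Fano's bound to the rule that selects this $h$ proves the claim. ∎

## S.6 Proof of Proposition 3.2

**Construction.** Let $X^*$ be the sum of independent $\mathrm{Beta}(b,b)$ and $\mathcal N(0,\tau^2)$ variables. Consider the five adjacent intervals of length $1/2$ centered at $-\frac12,0,\frac12,1,\frac32$. Fix $b$ and $\tau$ so small that the masses of $X^*$ on these intervals strictly rise, fall, rise and fall.

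Let $u_1,\dots,u_4$ be the coordinate vectors of $\mathbb R^4$. The density $p^*$ of $X^*u_1+\mathcal N(0,I_4)$ belongs to the Dirichlet model, with $\nu_1=u_1$, $\nu_2=0$, $\phi_{11}=\phi_{21}=\tau u_1$ and $\sigma=1$.

Define $\theta_n$ by
$$\nu_1=-\nu_2=nu_1,\qquad\phi_{11}=u_2/n,\qquad\phi_{21}=u_3/n,\qquad\sigma=1.$$
It satisfies Assumptions 1 and 3(a) for some $\kappa$. Let $G^{(n)}$ be the law under which $n(2z_1-1)$ is distributed as $X^*$ given $|X^*|\le n$. Put $p_n=p_{\theta_n,G^{(n)}}$. The chain rule and the data processing inequality give
$$\mathrm{KL}(p_n,p^*)\le-\log\Pr(|X^*|\le n)+1/(2n^2)\to0 .$$

**Separation.** We claim that for some $t>0$ and all large $n$, every density $p$ of the Dirichlet model with $\mathcal D(\theta,\theta_n)<1/n$ has $\rho(p,p_n)>2t$.

Otherwise there are such densities with $\rho(p,p_n)\to0$ along a subsequence. Under them, the first coordinate $Y_1$ converges in law to $X^*+\mathcal N(0,1)$. Its conditional mean $X=u_1'\mu_\theta(z)$ is tight, because $\Pr(|Y_1|\ge|X|\mid z)\ge1/2$.

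Choose $T$ with $\mathcal L(\theta^T,\theta_n)<1/n$. The affine function $u_1'\mu_\theta$ maps $T\Delta$ onto an interval containing $[1-n,n-1]$. So $|X|\le n-1$ forces $z\in T\Delta$, where the conditional variance of $Y_1$ is within $1/n$ of one. Taking characteristic functions shows that $X\to X^*$ in law.

For large $n$, the support of $X$ then contains all five intervals, and its masses on them rise, fall, rise and fall. Its density must have at least three interior critical points. But $X$ is an affine image of a Beta variable, whose density is constant or has at most one critical point. This proves the claim.

**The posterior.** Fix a large $n$ with $\mathrm{KL}(p_n,p^*)<t^2/4$, and set $\theta_0=\theta_n$ and $\delta=1/n$. Draw the $\mathbf z_i$ independently from $G^{(n)}$, so that the $y_i$ are independent with density $p_n$.

Near the parameters of $p^*$, the model densities are continuous in the parameters and satisfy $|\log p(y)|\le C(1+|y|^2)$. By dominated convergence, the set $\{\mathrm{KL}(p_n,p)<t^2/4\}$ has positive prior mass. The strong law, Fubini's theorem and Fatou's lemma give $\int\Lambda\,d\Pi\ge e^{-Nt^2/2}$ eventually, almost surely, where $\Lambda$ is formed relative to $p_n$.

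By the claim, Lemma S.1, Markov's inequality and the Borel–Cantelli lemma,
$$\int_{\mathcal D(\theta,\theta_0)<\delta}\Lambda\,d\Pi\le e^{-3Nt^2/4}$$
eventually, almost surely. Hence $\Pi_N(\mathcal D(\theta,\theta_0)<\delta)\to0$ almost surely. By Fubini's theorem, this holds conditionally on almost every sequence $(\mathbf z_i)$. Since $G^{(n)}$ has a density, almost every such sequence also satisfies Assumption 2 for some $\kappa$ and all large $N$. ∎
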